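# An Elementary Proof of the Error Bounds for Karhunen–Loève Sampling of Linear Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation $dX_t=LX_t\,dt+B\,dW_t$ on $[0,1]$ when the Wiener process is replaced by $m$ terms of its Karhunen–Loève expansion. Koskela and Relton state that, for symmetric negative semidefinite $L\in\mathbb R^{n\times n}$ and $m\ge2$, the mean square error and the error in the second moment are at most $2n\|B\|^2/(\pi^2(m-1))$. We give a short, self-contained proof of these bounds and of the underlying series representation. It uses the Itô isometry, Parseval's identity and one scalar inequality, and needs neither Wong–Zakai theory nor the numerical range. The scalar inequality also repairs a step of the original argument, which as written supports only four times the stated constant.

## 1 Introduction

Linear stochastic differential equations (SDEs) with additive noise arise in models of turbulent diffusion and in space discretizations of the stochastic heat equation [3, 4]. Monte Carlo computations with these models call for a finite representation of the noise whose error is known. We consider the Ornstein–Uhlenbeck equation

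$$
dX_t=LX_t\,dt+B\,dW_t,\qquad 0\le t\le1, \tag{1.1}
$$

where $L,B\in\mathbb R^{n\times n}$, the vector $X_0\in\mathbb R^n$ is fixed, and $W$ is a standard Wiener process in $\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

Koskela and Relton [4] expand $X_t$ in a series of matrix functions and sample its $m$th partial sum $X_t^m$. Their main result [4, Thm. 6] is an exact formula for the mean square error together with the bound

$$
\mathbb E\|X_t-X_t^m\|^2\le\frac{2\|B\|^2}{\pi^2}\,\frac{n}{m-1},\qquad m\ge2. \tag{1.2}
$$

Here $L$ is negative semidefinite, which in their definition includes symmetry.

Their proof takes the series from the theory of Wong–Zakai approximations [7] and obtains the error formula by a trace computation. It then bounds each term through the numerical range of $L$. This last step has a gap: the estimate that is proved is twice the one that is used, and the one that is used is false (Example 2 below).

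The aim of this note is to prove the series representation and (1.2) by elementary means. The idea is to expand the deterministic kernel of the solution rather than the noise. The series and the error formula then follow together from Parseval's identity. One integration by parts gives convergence uniformly in $t$, and also the constant that the argument of [4] supports. The constant in (1.2) takes one further scalar inequality, Lemma 2.

Expanding a Wiener integral in an orthonormal basis is classical [2]. Lyons, Särkkä and Storkey [6, Sec. 3.1] derive the series for $W$ in this way, and we apply the same computation to $X$. Integration by parts against a cosine basis is used by Lototsky and Stemmann [5, Sec. 4.1]. For a scalar equation and the present basis it appears in [8, App. A], where it gives the order $1/m$ with a constant depending on the kernel. For scalar Brownian motion, Habermann [1, Prop. 2.3] shows that $m$ times the mean square error tends to $1/\pi^2$ for $0<t<1$ and to $2/\pi^2$ at $t=1$. Lemma 2 exploits this factor of two. We have not found that lemma, or another proof of (1.2) with its stated constant, in the literature.

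Section 2 contains the deterministic estimates. Section 3 gives the series for the solution, and Section 4 the strong and weak error bounds. Section 5 concludes, and the theorems are proved in the appendix.

## 2 Deterministic estimates

### 2.1 The trigonometric φ functions

Throughout, $\lambda_k=(k-\frac12)\pi$. Since $\lambda_k^2\ge\pi^2k(k-1)$, a telescoping sum gives

$$
\sum_{k\ge m}\frac1{\lambda_k^2}\le\frac1{\pi^2(m-1)},\qquad m\ge2. \tag{2.1}
$$

The following functions are denoted by $\varphi_{k,t}^{\cos}$ in [4].

**Definition 1.** For a scalar or square matrix $A$ and $0\le t\le1$, let

$$
\varphi_{k,t}(A)=\int_0^t e^{(t-s)A}\cos(\lambda_ks)\,ds .
$$

Integration by parts gives

$$
\lambda_k\,\varphi_{k,t}(A)=\sin(\lambda_kt)\,I+\int_0^tAe^{(t-s)A}\sin(\lambda_ks)\,ds. \tag{2.2}
$$

The right-hand side has norm at most $1+\int_0^1\|A\|e^{s\|A\|}ds=e^{\|A\|}$, so that

$$
\|\varphi_{k,t}(A)\|\le e^{\|A\|}/\lambda_k. \tag{2.3}
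$$

### 2.2 Bound for the tail

On the negative real axis we need a bound that does not depend on the argument.

**Lemma 2.** Let $a\ge0$, $0\le t\le1$ and $m\ge2$. Then

$$
\sum_{k>m}\varphi_{k,t}(-a)^2\le\frac1{\pi^2(m-1)}.
$$

*Proof.* Write $p_k=\varphi_{k,t}(-a)$. We may assume $t>0$, and by (2.1) it suffices to bound the sum by $\sum_{k\ge m}\lambda_k^{-2}$. Evaluating the integral gives

$$
p_k=\operatorname{Re}w_k-\frac{ae^{-at}}{a^2+\lambda_k^2},\qquad w_k=\frac{e^{i\lambda_kt}}{a+i\lambda_k}.
$$

Since $ae^{-at}\le1/(et)$, we have

$$
|p_k|\le|\operatorname{Re}w_k|+\frac1{et\lambda_k^2},\qquad |w_k|\le\frac1{\lambda_k}. \tag{2.4}
$$

If $t\ge\frac12$, then $|p_k|\le\lambda_k^{-1}+\lambda_k^{-2}\le\lambda_{k-1}^{-1}$ for $k\ge2$, and we are done.

Let $t<\frac12$. When $\lambda_kt\le\pi$, the positive and negative parts of $\cos(\lambda_ks)$ on $[0,t]$ each have integral at most $1/\lambda_k$. As $0\le e^{-a(t-s)}\le1$, this gives $|p_k|\le1/\lambda_k$. It therefore remains to show that

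$$
\sum_{k\ge r}p_k^2\le S:=\sum_{k\ge r}\lambda_k^{-2},
$$

where $r$ is the first index above $m$ with $\lambda_rt>\pi$.

For $k\ge r$ the term $1/(et\lambda_k^2)$ in (2.4) is at most $1/(e\pi\lambda_k)$. Squaring and using $(1+\frac1{e\pi})^2<\frac54$, we get

$$
p_k^2\le(\operatorname{Re}w_k)^2+\frac1{4\lambda_k^2}\le\frac3{4\lambda_k^2}+\frac12\operatorname{Re}(w_k^2). \tag{2.5}
$$

Now $w_k^2=c_ke^{2i\lambda_kt}$ with $c_k=(a+i\lambda_k)^{-2}\to0$. The geometric sums $\sum_{j=r}^ke^{2i\lambda_jt}$ have modulus at most $1/\sin(\pi t)\le1/(2t)$, and the derivative of $x\mapsto(a+ix)^{-2}$ has modulus at most $2x^{-3}$. Summation by parts therefore yields

$$
\Big|\sum_{k\ge r}w_k^2\Big|\le\frac1{2t}\sum_{k\ge r}|c_k-c_{k+1}|\le\frac1{2t\lambda_r^2}\le\frac1{2\pi\lambda_r}\le\frac S2,
$$

where the last step is $S\ge\frac1\pi\int_{\lambda_r}^\infty x^{-2}dx$. Summing (2.5) gives $\sum_{k\ge r}p_k^2\le\frac34S+\frac14S=S$. ∎

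Two examples, not needed later, show what can be obtained by bounding the terms one at a time.

**Example 1.** Taking $A=-a\le0$ in (2.2) gives $|\varphi_{k,t}(-a)|\le2/\lambda_k$ at once. This is the estimate that [4, Lemma 2] provides for negative semidefinite matrices. It leads to (1.2) with $8$ in place of $2$.

**Example 2.** The proof of [4, Thm. 6] uses the bound $1/\lambda_k$ instead, and this fails for every $k\ge2$. With $\theta=3\pi/2$, $t=\theta/\lambda_k$ and $a=1/t$, the formula for $p_k$ gives

$$
\lambda_k|\varphi_{k,t}(-a)|=\frac{\theta^2+\theta/e}{\theta^2+1}>1.03 .
$$

Hence, for large $m$, Lemma 2 cannot be obtained by summing termwise bounds that are uniform in $a$ and $t$. This is why its proof uses cancellation between the $w_k^2$.

## 3 Expansion of the Itô integral

We use two standard facts. First, the functions $h_k(s)=\sqrt2\cos(\lambda_ks)$, $k\ge1$, form an orthonormal basis of $L^2(0,1)$. Second, integrals $\int_0^1K\,dW$ of deterministic square integrable matrix functions $K$ are jointly Gaussian with mean zero and satisfy the Itô isometry

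$$
\mathbb E\Big\|\int_0^1K\,dW\Big\|^2=\int_0^1\|K(s)\|_F^2\,ds .
$$

It follows that the vectors $Z_k=\int_0^1h_k\,dW$ are independent and $\mathcal N(0,I)$ distributed. For $m\ge0$ we put

$$
X_t^m=e^{tL}X_0+\sqrt2\sum_{k=1}^m\varphi_{k,t}(L)BZ_k. \tag{3.1}
$$

The next theorem contains the representation [4, Thm. 3] and the equality in [4, Thm. 6].

**Theorem 3.** Let $L,B\in\mathbb R^{n\times n}$ be arbitrary. For $0\le t\le1$ and $m\ge0$, the solution of (1.1) satisfies

$$
\mathbb E\|X_t-X_t^m\|^2=2\sum_{k>m}\|\varphi_{k,t}(L)B\|_F^2. \tag{3.2}
$$

Moreover,

$$
X_t=e^{tL}X_0+\sqrt2\sum_{k=1}^\infty\varphi_{k,t}(L)BZ_k, \tag{3.3}
$$

with convergence in $L^2$, uniformly in $t\in[0,1]$.

For $L=0$, $B=I$ and $X_0=0$, equation (3.3) is the Karhunen–Loève expansion $W_t=\sqrt2\sum_kZ_k\sin(\lambda_kt)/\lambda_k$. Thus our $Z_k$ and $X_t^m$ are those of [4].

## 4 Error analysis of the sampling method

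Combining (3.2) with Lemma 2 gives the main result.

**Theorem 4.** Let $L$ be symmetric negative semidefinite, $0\le t\le1$ and $m\ge2$. Then

$$
\mathbb E\|X_t-X_t^m\|^2=2\sum_{k>m}\|\varphi_{k,t}(L)B\|_F^2\le\frac{2\|B\|_F^2}{\pi^2(m-1)}\le\frac{2\|B\|^2}{\pi^2}\,\frac n{m-1}.
$$

The weak bound [4, Thm. 8] follows from it.

**Corollary 5.** For arbitrary $L$, $0\le t\le1$ and $m\ge0$, we have $\mathbb EX_t=\mathbb EX_t^m=e^{tL}X_0$ and

$$
\mathbb E\|X_t\|^2-\mathbb E\|X_t^m\|^2=\mathbb E\|X_t-X_t^m\|^2 .
$$

Under the assumptions of Theorem 4, this difference therefore obeys the same bounds.

*Proof.* By (3.3), $X_t-X_t^m$ has mean zero and is independent of $X_t^m$. ∎

### 4.1 The constant and the assumptions

The constant $2/\pi^2$ cannot be lowered. For $L=0$, $B=I$ and $t=1$, the error equals $2n\sum_{k>m}\lambda_k^{-2}\sim2n/(\pi^2m)$.

The interval $[0,1]$ is implicit in [4], being the interval on which this expansion of $W$ holds. At $t=2$, for instance, every term of the expansion vanishes.

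Symmetry cannot be weakened to $x^TLx\le0$. Take $n=2$, $B=I$, $t=1$ and $L$ skew-symmetric with eigenvalues $\pm i\lambda_{m+1}$. Then $|\varphi_{m+1,1}(\pm i\lambda_{m+1})|\ge\int_0^1\cos^2(\lambda_{m+1}s)\,ds=\frac12$, so the error (3.2) is at least $1$.

### 4.2 Convergence of the paths

Although it is not needed above, a standard martingale argument moves the supremum over $t$ in Theorem 3 inside the expectation.

The process $X$ has continuous paths and a square integrable supremum on $[0,1]$. Given $\varepsilon>0$, dominated convergence therefore provides a piecewise linear interpolant $Y$ of $X$ on a finite grid with $\mathbb E\sup_t\|X_t-Y_t\|^2\le\varepsilon^2$. Let $Y^m$ interpolate $X^m$ on the same grid. By (3.3),

$$
X_t^m-Y_t^m=\mathbb E(X_t-Y_t\mid Z_1,\dots,Z_m),
$$

so Jensen's inequality gives the same bound for $X^m-Y^m$. The supremum of $\|Y_t-Y_t^m\|$ is attained on the grid and hence tends to zero in $L^2$. Thus $\limsup_m\mathbb E\sup_t\|X_t-X_t^m\|^2\le4\varepsilon^2$ for every $\varepsilon>0$.

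## 5 Conclusions

On $[0,1]$, the error of Karhunen–Loève sampling of (1.1) is the tail of a cosine series of a deterministic kernel. This gives the series representation and the error formula for every $L$ without a convergence theorem for SDEs. For symmetric negative semidefinite $L$, Lemma 2 then gives the bounds of Koskela and Relton with their stated constant, and with $\|B\|_F^2$ in place of $n\|B\|^2$.

## A Proofs

**Proof of Theorem 3.** By variation of constants [3, Sec. 4.8],

$$
X_t=e^{tL}X_0+\int_0^1K_t(s)\,dW_s,\qquad K_t(s)=\mathbf 1_{[0,t]}(s)\,e^{(t-s)L}B .
$$

By Definition 1, the $k$th coefficient of $K_t$ in the basis $(h_k)$ is

$$
C_k=\int_0^1K_t(s)h_k(s)\,ds=\sqrt2\,\varphi_{k,t}(L)B .
$$

Hence

$$
X_t-X_t^m=\int_0^1\Big(K_t-\sum_{k\le m}C_kh_k\Big)\,dW .
$$

The Itô isometry and Parseval's identity, applied to each matrix entry, give $\mathbb E\|X_t-X_t^m\|^2=\sum_{k>m}\|C_k\|_F^2$, which is (3.2). By (2.3), this is at most $2e^{2\|L\|}\|B\|_F^2\sum_{k>m}\lambda_k^{-2}$, which is independent of $t$ and tends to zero. ∎

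**Proof of Theorem 4.** The equality is (3.2). Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $L$, with eigenvalues $-a_1,\dots,-a_n\le0$. Then $v_j^T\varphi_{k,t}(L)=\varphi_{k,t}(-a_j)\,v_j^T$, and Lemma 2 gives

$$
\sum_{k>m}\|\varphi_{k,t}(L)B\|_F^2=\sum_{j=1}^n\|B^Tv_j\|^2\sum_{k>m}\varphi_{k,t}(-a_j)^2\le\frac{\|B\|_F^2}{\pi^2(m-1)}.
$$

Finally, $\|B\|_F^2=\sum_j\|B^Tv_j\|^2\le n\|B\|^2$. ∎
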